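# Reinforcement Learning for Joint Optimization of All Rewards at the Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness criteria such as proportional fairness are not Lipschitz, so a controller that optimizes them needs each user's long-run reward to small *relative* error. We study this problem in the ergodic Markov decision processes of Agarwal and Aggarwal, which have $S$ states and $A$ actions, and in which every policy reaches every state in expected time at most $D$. We prove that $\tilde O(DSA/\epsilon^2)$ steps of one trajectory determine the long-run average of **every non-negative reward under every stationary policy to within a factor $1\pm\epsilon$**. Up to logarithms, this many steps are already needed to optimize one known reward to additive error $\epsilon$. The extra factor $S$ paid by reward-free learning in general MDPs therefore disappears. The reason is structural: the hitting-time functions of all policies together have fat-shattering dimension at most $D/\gamma$ at scale $\gamma$. We use the result to optimize any quasi-concave function of the average rewards online, including proportional, $\alpha$- and max-min fairness. The relative loss is $\tilde O(\sqrt{DSA/T})$ for any number of users and any scale of their rewards. This rate is minimax optimal up to logarithms and requires no knowledge of $D$.

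## 1 Introduction

A base station divides airtime among phones, a server divides work among queues, and a reservoir divides water among competing uses. Each party receives its own stream of rewards, and the operator judges a policy by a non-linear function of the long-run averages. Agarwal and Aggarwal (2019) posed this as a reinforcement learning problem. For $K$ rewards combined by a concave $L$-Lipschitz function, they gave a Bayesian regret bound of $\tilde O(LKDS\sqrt{A/T})$, where $D$ is the largest expected hitting time under any policy.

Two needs of the motivating applications lie outside that guarantee. First, the fairness criteria used in practice, and in their experiments, have unbounded slope. Under proportional fairness, $\sum_k\log\lambda^k$, halving a small rate costs as much as halving a large one. Second, the criterion is seldom fixed in advance. An operator wants to see the whole Pareto frontier, to admit new users, and to try non-concave criteria without collecting new data.

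Both needs are met by a model that predicts every reward under every policy to small relative error. Such a model appears expensive. In episodic and discounted MDPs, even additive accuracy for all rewards costs $S$ times as many samples as accuracy for one (Jin et al., 2020; Wang, 2026). We show that, in the class of Agarwal and Aggarwal, it costs only logarithmic factors more than a single reward.

The paper makes the following contributions.

- **Evaluation of all policies** (Theorem 1). However the data were collected, the empirical model predicts the stationary distribution $\mu^\pi$ of every policy $\pi$ with entrywise relative error $\tilde O\big(\sqrt{D\sum_{s,a}\mu^\pi(s,a)/n(s,a)}\big)$, once this quantity is below a constant. Here $n(s,a)$ counts samples.
- **One model for all objectives** (Theorem 2). After $\tilde O(DSA/\epsilon^2)$ steps without resets, an exploration algorithm stops and certifies relative error $\epsilon$ for all policies and all rewards.
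- **Regret without a Lipschitz constant** (Theorem 3). For every quasi-concave objective, the rewards actually collected dominate a $1-\tilde O(\sqrt{DSA/T})$ fraction of a reward vector that is at least as good as the optimum.
- **Matching lower bounds** (Theorem 4), which already hold for one known reward.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the evaluation theorem. Sections 5 and 6 give the two algorithms, Section 7 gives the lower bound, and Section 8 concludes. The appendices contain the remaining proofs.

## 2 Related Work

For a single reward, Jaksch et al. (2010) proved a lower bound of order $\sqrt{DSAT}$ on cumulative regret. Zhang and Ji (2019) and Boone and Zhang (2024) matched it up to logarithms for large $T$. These papers define the diameter through the *fastest* policy. Agarwal and Aggarwal use the *slowest*, and so do we. This quantity can be much larger, and our structural result depends on it. We claim no improvement in terms of the smaller diameter.

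Concave functions of average rewards were studied for bandits by Agrawal and Devanur (2014), for communicating MDPs by Cheung (2019), and for constrained ergodic MDPs by Agarwal et al. (2022). The MDP bounds scale with a Lipschitz constant and, for dense transitions, linearly with $S$. For episodic MDPs, Mandal and Gan (2022) bound the additive regret of the product of the users' values, and Ju et al. (2023) treat $\alpha$-fairness when rewards are bounded away from zero. Relative guarantees need some assumption: in bandits with unknown random rewards, the minimax average regret of the geometric mean of $K$ utilities decays only as $T^{-1/K}$ (Zhang et al., 2024).

Learning for all rewards at once was formalized by Jin et al. (2020), who showed that it costs an extra factor $S$ in episodic MDPs. Yin and Wang (2021) found the same factor for uniform evaluation of all policies. Recent work identifies a price of $\min\{S,\log M\}$ for a list of $M$ rewards in episodic MDPs (Chen and Zhang, 2026), and for their convex hull in discounted MDPs (Wang, 2026). All of these guarantees are additive. To our knowledge, neither the removal of the factor $S$ under a hitting-time bound nor a minimax rate for relative accuracy was known.

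We use several existing ideas. The perturbation identity (3) is that of Cho and Meyer (2000). The passage from shattering to covering is due to Alon et al. (1997). Wang (2026) also combines chaining with variance bounds, using covers of a reward class; we cover hitting times, with no restriction on rewards. Exploration with bonuses of order $1/n$ appears in Ménard et al. (2021). Optimistic planning in epochs and the form of the lower bound follow Jaksch et al. (2010).

## 3 Problem Formulation

The MDP has a set $\mathcal S$ of $S\ge2$ states and a set $\mathcal A$ of $A$ actions. We write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. Playing $z$ leads to a state drawn from an unknown distribution $P_z$ and yields a known reward vector $r(z)\in[0,1]^K$. The learner follows one trajectory $z_t=(s_t,a_t)$ from an arbitrary initial state. We write $P_zg$ for the mean of $g$ under $P_z$. Inequalities between vectors are entrywise.

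A stationary, possibly randomized, policy $\pi$ induces a transition matrix $P_\pi$. Let $m_i^\pi(s)$ be the expected number of steps it takes to reach state $i$ from $s$, with $m_i^\pi(i)=0$.

**Definition 1 (Diameter).** $D=\sup_\pi\max_{s,i}m_i^\pi(s)$.

**Assumption 1.** The diameter is finite.

Every $P_\pi$ is then irreducible. We do not require aperiodicity. Let $d^\pi$ be its stationary distribution and let $\mu^\pi(s,a)=d^\pi(s)\pi(a|s)$.

A vector $x\in\mathbb R_+^{\mathcal Z}$ is a *flow* of a kernel $Q$ if $\sum_a x(j,a)=\sum_z x(z)Q_z(j)$ for every state $j$. It induces the policy $\pi(a|s)\propto x(s,a)$, taken to be uniform where $x(s,\cdot)=0$. A flow of mass one is a stationary state-action distribution of its induced policy. Thus the unit flows of $P$ form the polytope $\Omega=\{\mu^\pi\}$.

For a probability vector $y$ on $\mathcal Z$, put $\lambda(y)=\sum_z y(z)r(z)$, and let $\lambda^\pi=\lambda(\mu^\pi)$. An *objective* is an upper semicontinuous function $f:\mathbb R_+^K\to[-\infty,\infty)$. Its optimum is $f^*=\max_\pi f(\lambda^\pi)$. The following assumption is used only in Section 6.

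**Assumption 2.** The objective is quasi-concave: every set $\{x:f(x)\ge c\}$ is convex.

Let $\bar r_T=\frac1T\sum_{t\le T}r(z_t)$. Agarwal and Aggarwal measure performance by $R_T=\mathbb E|f^*-f(\bar r_T)|$. This can be infinite under proportional fairness, so we also use the following quantity.

**Definition 2 (Relative regret).** $\rho_T$ is the infimum of all $\rho\in[0,1]$ such that $\bar r_T\ge(1-\rho)x$ for some $x\in\mathbb R_+^K$ with $f(x)\ge f^*$.

Throughout, $T$ bounds the number of steps, $\delta\in(0,1)$, and

$$\iota=\log(24SAT/\delta).$$

The letter $C$ denotes a universal constant that may change between occurrences. The universal constants $C_1\ge1$ and $c_0,c_1\le1$ are fixed below.

## 4 Evaluating All Policies

We realize the MDP by independent sequences of i.i.d. draws, one sequence from each $P_z$. The $k$-th play of $z$ uses the $k$-th draw. For a count vector $n\in\{0,\dots,T\}^{\mathcal Z}$, let $\hat P_z$ be the empirical distribution of the first $n(z)$ draws, or the uniform distribution if $n(z)=0$. A statement that holds for all $n$ covers every adaptive way of collecting data.

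Put $n^+=\max\{1,n\}$ and $\xi_z=\hat P_z-P_z$. For $\nu\in\mathbb R_+^{\mathcal Z}$, define

$$W(\nu)=\sum_z\frac{\nu(z)}{n^+(z)},\qquad b(\nu)=C_1\iota^2\sqrt{D\,W(\nu)}.$$

The argument has three parts. The relative error at state $i$ is a weighted sum of the errors $\xi_zm_i^\pi$, so we must control the class

$$\mathcal H=\{m_i^\pi:\ \pi\text{ stationary},\ i\in\mathcal S\}.$$

Treating its members as arbitrary elements of $[0,D]^S$ loses a factor $S$ in samples. We show instead that its metric entropy at scale $V$ is $\tilde O(D/V)$. Finally, at scale $V$ each pair contributes only $O(V)$ to the stationary variance. The product of these two quantities is $\tilde O(D)$ at every scale.

We begin with elementary facts, proved in Appendix A.1.

**Lemma 1.** Let $m=m_i^\pi$. For $z=(s,a)$, let $G_z(j)=m(j)-m(s)$.

(a) $m(s)-P_\pi m(s)=1-\mathbf 1\{s=i\}/d^\pi(i)$. Moreover $d^\pi(i)\ge1/(2D)$, and hence $S\le2D$.

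(b) $\mu^\pi(z)P_z|G_z|\le2$ for each $z$, and $\sum_z\mu^\pi(z)P_zG_z^2\le2D$.

(c) Some deterministic policy has a hitting-time function $v_i$ with $v_i(s)=1+\max_aP_{s,a}v_i$ for all $s\ne i$. Every policy, including every history-dependent one, reaches $i$ from $s$ in expected time at most $v_i(s)$. This part needs only that all deterministic stationary policies induce irreducible chains.

A set $B\subseteq\mathcal S$ is *$\gamma$-shattered* by $\mathcal H$ if there is a function $w:B\to\mathbb R$ with the following property. For each $B'\subseteq B$, some $g\in\mathcal H$ satisfies $g\ge w+\gamma$ on $B'$ and $g\le w-\gamma$ on $B\setminus B'$. The fat-shattering dimension $\operatorname{fat}_\gamma(\mathcal H)$ is the largest size of such a set.

**Lemma 2.** For every $\gamma>0$, $\operatorname{fat}_\gamma(\mathcal H)\le D/\gamma$.

*Proof.* Let $B$ be $\gamma$-shattered. If $|B|=1$, then $2\gamma\le D$ and we are done. Otherwise, we combine the shattering policies into one controller that moves slowly between the points of $B$.

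For $j\in B$, let $g_j\in\mathcal H$ be the function for $B'=\{j\}$, and let $\pi_j$ be its policy. The controller keeps an *anchor* in $B$. When the anchor becomes $j$, it follows $\pi_j$ until it first visits $B\setminus\{j\}$. The state it reaches is the next anchor. Let $\tau_j\le D$ be the mean duration of this stage, and let $q(j,\cdot)$ be the law of the next anchor.

By Lemma 1(a), $g_j(s_t)+t$ is a submartingale under $\pi_j$. Its increments are bounded, so optional stopping gives

$$\tau_j\ \ge\ g_j(j)-\sum_{j'}q(j,j')g_j(j')\ \ge\ 2\gamma+w(j)-\sum_{j'}q(j,j')w(j').\tag{1}$$

By Lemma 1(c), the controller reaches $j$ from any other anchor in expected time at most $D$, and $j$ then becomes the anchor. Hence $q$ is irreducible, and the mean time between successive anchorings at $j$ is at most $2D$.

Let $p$ be the stationary distribution of $q$. Averaging (1) over $p$ cancels $w$ and gives $\sum_{j'}p(j')\tau_{j'}\ge2\gamma$. A cycle from one anchoring at $j$ to the next contains on average $p(j')/p(j)$ stages with anchor $j'$. Therefore

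$$\frac{2\gamma}{p(j)}\le\sum_{j'}\frac{p(j')}{p(j)}\tau_{j'}\le2D.$$

Some $j$ has $p(j)\le1/|B|$, which proves the claim. ∎

**Lemma 3.** Suppose $D\le T$ and $C_1$ is large enough. With probability at least $1-\delta/2$, for all $n$, $\pi$, $i$ and all $0\le\nu\le\mu^\pi$,

$$\sum_z\nu(z)\,|\xi_zm_i^\pi|\le b(\nu)+b(\nu)^2.\tag{2}$$

The proof, in Appendix B.1, chains over the covers supplied by Lemma 2. It shrinks each approximation so that the bounds of Lemma 1(b) hold at every scale.

**Theorem 1.** Under Assumption 1, the following holds with probability at least $1-\delta/2$. Let $n$ be any count vector, $\pi$ any stationary policy, and $\hat\mu$ any stationary state-action distribution of $\pi$ under $\hat P$. If $b=\min\{b(\mu^\pi),b(\hat\mu)\}\le1/4$, then

$$(1-2b)\,\mu^\pi\le\hat\mu\le(1+2b)\,\mu^\pi.$$

*Proof.* Every probability vector has $W\ge1/T$, so the statement is vacuous when $D>T$. Otherwise, work on the event of Lemma 3.

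Let $\hat d$ be the state marginal of $\hat\mu$. Average Lemma 1(a) over $\hat d$ and use $\hat d\hat P_\pi=\hat d$. This gives

$$1-\frac{\hat d(i)}{d^\pi(i)}=\sum_z\hat\mu(z)\,\xi_zm_i^\pi.\tag{3}$$

Let $\varepsilon=\max_i|1-\hat d(i)/d^\pi(i)|$ and $\nu=\hat\mu/(1+\varepsilon)$. Then $\nu\le\mu^\pi$ and $\nu\le\hat\mu$, so $b(\nu)\le b$. Equations (2) and (3) yield

$$\varepsilon\le(1+\varepsilon)(b+b^2)\le\tfrac54b+\tfrac5{16}\varepsilon.$$

Thus $\varepsilon\le2b$. Multiplying the bounds on $\hat d(s)$ by $\pi(a|s)$ completes the proof. ∎

With a simulator, $\tilde O(D/\epsilon^2)$ samples per pair therefore give relative error $\epsilon$ for all policies. We next obtain the same total cost on a single trajectory.

## 5 Obtaining All Pareto-Optimal Policies

### 5.1 Algorithm Description

Both of our algorithms run in *epochs*. An epoch fixes a stationary policy and freezes the current counts $n$, together with $\hat P$, $W$ and $b$. It ends as soon as the sum of $1/n^+(z_t)$ over its steps is at least one. Everything halts after $T$ steps.

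Let $W^*>0$ be the maximum of $W$ over unit flows of $\hat P$. Let $\hat D\in[1,\infty]$ be the diameter of $\hat P$. The first is the value of a linear program. By Lemma 1(c), the second is found from $S$ linear programs. Set $c_1=\min\{c_0,1/(8C_1^2)\}$, with $c_0$ from Lemma 4 below.

> **Algorithm 1: Exploration for all objectives** (accuracy $\epsilon\in(0,1/2]$)
>
> Repeat:
> 1. Compute $\hat P$, $\hat D$ and $W^*$.
> 2. If $\hat D\,W^*\le c_1\epsilon^2/\iota^4$, stop and return $\hat P$ and $\hat D$.
> 3. Otherwise, run one epoch of the policy induced by a unit flow attaining $W^*$.

The accuracy affects only the stopping test, so a finished run can be resumed with a smaller $\epsilon$.

### 5.2 Sample Complexity

We need to know that the test may use $\hat D$ in place of $D$, that a trajectory visits pairs at nearly the stationary rates, and that informative epochs end quickly. The next three lemmas are proved in Appendices B.2, A.2 and B.3.

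**Lemma 4.** There is a universal $c_0>0$ such that, with probability at least $1-\delta/4$, the following holds for all $n$. If $\hat D<\infty$ and $\iota W^*\min\{D,\hat D\}\le c_0$, then $D/2\le\hat D\le2D$.

**Lemma 5.** Count steps from a stopping time at which $\theta\in(0,1]$, a stationary policy $\pi$ and a function $g:\mathcal Z\to[0,1]$ are determined.

(a) Fix a state $i$. With probability at least $1-2e^{-\iota}$, for every $\ell$ such that $\pi$ is followed during the first $\ell$ steps, those steps visit $i$ at least $d^\pi(i)\big((1-\theta)\ell-D\iota/\theta\big)$ times.

(b) Let $\pi_t$ be the policy in use at step $t$. With probability at least $1-e^{-\iota}$, for every $\ell$,

$$\sum_{t\le\ell}g(z_t)\ge(1-\theta)\sum_{t\le\ell}\sum_a\pi_t(a|s_t)g(s_t,a)-\frac\iota\theta.$$

We apply Lemma 5 in every epoch with $\theta=1/2$, for every state and for $g=1/n^+$. Section 6 also applies part (a) in every epoch with one other value of $\theta$, and part (b) once for each pair. The total failure probability is at most $(4ST+T+SA)e^{-\iota}\le\delta/4$. Let $\mathcal E$ be the event that all these bounds hold, along with those of Theorem 1 and Lemma 4. Then $\Pr(\mathcal E)\ge1-\delta$.

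**Lemma 6.** There are at most $4SA\iota$ epochs. On $\mathcal E$, an epoch with policy $\pi$ lasts at most $16\iota\big(D+1/W(\mu^\pi)\big)$ steps.

**Theorem 2.** Under Assumption 1, on the event $\mathcal E$, Algorithm 1 takes at most

$$C\,\frac{DSA\,\iota^6}{\epsilon^2}$$

steps. In particular, it returns a model if $T$ exceeds this number. The returned diameter satisfies $D/2\le\hat D\le2D$. Every stationary policy $\pi$ has a unique stationary distribution $\hat\mu^\pi$ in the returned model, and

$$(1-\epsilon)\,\mu^\pi\le\hat\mu^\pi\le(1+\epsilon)\,\mu^\pi.\tag{4}$$

*Proof.* When the test is passed, $\hat D$ is finite and Lemma 4 applies. Every unit flow $\hat\mu$ of $\hat P$ then has

$$b(\hat\mu)\le C_1\iota^2\sqrt{2\hat DW^*}\le\epsilon/2.$$

Theorem 1 gives (4).

To bound the time, put $\omega=c_1\epsilon^2/(2D\iota^4)$ and suppose $W^*\le\omega$. By Theorem 1, every stationary distribution of every $\hat P_\pi$ has full support. Each $\hat P_\pi$ is therefore irreducible, and $\hat D<\infty$ by Lemma 1(c). Lemma 4 gives $\hat D\le2D$, so the test is passed.

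Every executed epoch thus has $W^*>\omega$. Its policy $\pi$ must have $W(\mu^\pi)\ge\omega/2$, since otherwise Theorem 1 would give $W^*\le\frac32W(\mu^\pi)<\omega$. By Lemma 6, the total time is at most $4SA\iota\cdot48\iota/\omega$. ∎

Rewards are non-negative, so (4) passes to their long-run averages. Write $\hat\lambda^\pi=\lambda(\hat\mu^\pi)$ and $\kappa=(1+\epsilon)/(1-\epsilon)$.

**Corollary 1.** Suppose (4) holds. The following statements hold for every $K$, $r$ and $f$, even if they are chosen after seeing the data.

(a) For every policy $\pi$, some policy $\hat\pi$ that is Pareto optimal in $\hat P$ satisfies $\kappa\lambda^{\hat\pi}\ge\lambda^\pi$.

(b) If $f$ is non-decreasing and $\hat\pi$ maximizes $f(\hat\lambda^\pi/(1-\epsilon))$, then $f(\kappa\lambda^{\hat\pi})\ge f^*$.

(c) If $f$ is $L$-Lipschitz in $\ell_1$ and $\hat\pi$ maximizes $f(\hat\lambda^\pi)$, then $f(\lambda^{\hat\pi})\ge f^*-2LK\epsilon$.

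*Proof.* For every $\pi$ we have $\lambda^\pi\le\hat\lambda^\pi/(1-\epsilon)\le\kappa\lambda^\pi$. For (a), use compactness to choose a Pareto-optimal $\hat\pi$ with $\hat\lambda^{\hat\pi}\ge\hat\lambda^\pi$. For (b), apply the left inequality to an optimal policy and the right inequality to $\hat\pi$. For (c), use $|f(\hat\lambda^\pi)-f(\lambda^\pi)|\le LK\epsilon$ for the same two policies. ∎

None of the three parts assumes concavity.

## 6 Model-based Algorithm for Joint Optimization

### 6.1 Algorithm Description

We now fix an objective and count the rewards collected during learning. An additive reward bonus would depend on the scale of the rewards. We instead let the planner spend slightly more than one unit of time per step, with a larger allowance for poorly explored pairs. Given $\eta,\beta>0$, it solves

$$\begin{aligned}\max_{x,y}\quad&f(\lambda(y))\\ \text{subject to}\quad&y\text{ is a probability vector on }\mathcal Z,\\ &x\text{ is a flow of }\hat P,\qquad x\ge y,\\ &\|x\|_1\le1+\eta+\beta W(y).\end{aligned}\tag{5}$$

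There are $2SA$ variables and all constraints are linear. For concave $f$, this is a convex program.

> **Algorithm 2: Joint optimization with relative guarantees**
>
> 1. Run Algorithm 1 with $\epsilon=1/2$. Set $\bar D=2\hat D$, $\eta=\min\{1,\iota^3\sqrt{\bar DSA/T}\}$ and $\beta=4C_1^2\iota^4\bar D/\eta$.
> 2. Resume Algorithm 1 with $\epsilon=\sqrt\eta/4$.
> 3. In each remaining epoch, solve (5) and play the policy induced by $x$.

### 6.2 Regret

The proof shows that (5) is optimistic, that each policy played delivers almost all of the planned vector $y$, and that the trajectory delivers almost all of what the policies promise. Rarely played pairs have large relative fluctuations. The visits made in step 2 serve as a reserve that absorbs them.

Let $N_t(z)$ be the number of plays of $z$ in the first $t$ steps. Let $\mathcal Y^*$ be the set of probability vectors $y$ with $f(\lambda(y))\ge f^*$. It is non-empty, and it is convex by Assumption 2.

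**Theorem 3.** Under Assumptions 1 and 2, Algorithm 2 satisfies the following with probability at least $1-\delta$. For every $t\le T$ there are $y\in\mathcal Y^*$ and $\mu\in\Omega$ such that

$$N_t\ge(t-\Gamma)_+\,y\quad\text{and}\quad N_t\ge(t-\Gamma)_+\,\mu,\qquad\text{where }\Gamma=C\iota^3\sqrt{DSAT}.$$

In particular,

$$\rho_T\le C\iota^3\sqrt{\frac{DSA}{T}}.$$

The constant does not depend on $K$, $r$ or $f$.

*Proof.* Work on $\mathcal E$. The claim is trivial if $\Gamma\ge T$, so assume that $\iota^3\sqrt{DSA/T}$ is below a small universal constant. Theorem 2 then gives $D\le\bar D\le4D$ and $\eta<1$, so that $\eta^2T=\iota^6\bar DSA$. It also shows that step 2 ends at a time $t_0\le C\eta T$.

*The state after exploration.* By (4) and the stopping test, every policy satisfies

$$W(\mu^\pi)\le\frac{c_1\eta}{4D\iota^4}\tag{6}$$

at time $t_0$. Counts only grow, so (6) holds in all later epochs. Hence $b(\mu^\pi)\le1/4$, and Theorem 1 applies to every policy.

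A policy that always plays $a$ at $s$ has $\mu^\pi(s,a)\ge1/(2D)$. Applying (6) to it gives the reserve

$$N_{t_0}(z)\ge\iota/\eta\quad\text{for all }z.\tag{7}$$

We also note that, for every $\nu$,

$$4b(\nu)\le\eta+4b(\nu)^2/\eta\le\eta+\beta W(\nu).\tag{8}$$

*Optimism.* Let $\pi^*$ be optimal. Take $y=\mu^{\pi^*}$ and $x=\hat\mu^{\pi^*}/(1-2b(y))$. Theorem 1 gives $x\ge y$. Since $b(y)\le1/4$, we have $\|x\|_1\le1+4b(y)$, so (8) shows that this pair is feasible. The solution $(x_e,y_e)$ in every epoch $e$ of step 3 therefore has $y_e\in\mathcal Y^*$.

*What a policy delivers.* Let $\pi_e$ be the policy of epoch $e$. Put $\mu_e=\mu^{\pi_e}$, $W_e=W(\mu_e)$ and $b_e=b(\mu_e)$. Theorem 1 gives $x_e/\|x_e\|_1\le(1+2b_e)\mu_e$. Thus

$$\mu_e\ge\alpha_ey_e,\qquad\alpha_e=\frac1{(1+2b_e)\|x_e\|_1}\le1.$$

Divide the last constraint of (5) by $\|x_e\|_1\ge1$. Since $y_e/\|x_e\|_1\le\frac32\mu_e$, we get

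$$1\le\frac1{\|x_e\|_1}+\eta+\tfrac32\beta W_e.$$

Together with $\alpha_e\ge1/\|x_e\|_1-2b_e$ and (8), this yields

$$1-\alpha_e\le2\eta+2\beta W_e.$$

Fix $t>t_0$, and let $\ell_e$ be the number of steps of epoch $e$ up to time $t$. Lemma 6 and (6) give $\ell_eW_e\le32\iota$. Consequently,

$$\sum_e\ell_e(1-\alpha_e)\le2\eta T+256\,\beta SA\iota^2\le C\eta T.\tag{9}$$

*What the trajectory delivers.* Apply Lemma 5(b) from time $t_0$, with $\theta=\eta$ and with $g$ the indicator of $z$. The reserve (7) cancels the term $\iota/\eta$. Then apply Lemma 5(a) with $\theta=\eta$ in each epoch. For every $z$, we obtain

$$N_t(z)\ge\sum_ew_e\mu_e(z)\ge\sum_ew_e\alpha_ey_e(z),\qquad w_e=(1-\eta)\Big((1-\eta)\ell_e-\frac{D\iota}\eta\Big)_+.\tag{10}$$

We have $(1-2\eta)\ell_e-D\iota/\eta\le w_e\le\ell_e$. By (9) and the bound on the number of epochs,

$$\sum_ew_e\ \ge\ \sum_ew_e\alpha_e\ \ge\ t-t_0-2\eta T-\frac{4DSA\iota^2}\eta-C\eta T\ \ge\ t-\Gamma.$$

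For $t>\Gamma$, normalize the two sums in (10). By convexity, the results lie in $\Omega$ and $\mathcal Y^*$, respectively. For $t\le\Gamma$ there is nothing to prove. Finally, $\bar r_T\ge(1-\Gamma/T)\lambda(y)$, which bounds $\rho_T$. ∎

The horizon need not be known. Restart the algorithm with horizons $2^j$ and confidence parameters $\delta/(j(j+1))$ for $j=1,2,\dots$. Adding the inequalities of Theorem 3 and using convexity gives the same rate at all times.

**Corollary 2.** Put $\rho=\Gamma/T$ and suppose $\rho<1$. On the event of Theorem 3:

(a) If $f$ is non-decreasing and positively homogeneous of degree one, then $f(\bar r_T)\ge(1-\rho)f^*$.

(b) If $f(x)=\sum_k p_k\log x^k$ with positive weights summing to one, then $f(\bar r_T)\ge f^*+\log(1-\rho)$.

(c) If $f$ is $L$-Lipschitz in $\ell_1$, then $|f^*-f(\bar r_T)|\le LK\rho$. Taking $\delta=1/T$ gives $R_T=\tilde O(LK\sqrt{DSA/T})$.

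*Proof.* Parts (a) and (b) follow from $\bar r_T\ge(1-\rho)\lambda(y)$. For (c), write $N_T/T=(1-\rho)y+\rho y'$ with $y'$ a probability vector. Then $\|\bar r_T-\lambda(y)\|_\infty\le\rho$, and the same holds for $\mu$. Now use $f(\lambda(\mu))\le f^*\le f(\lambda(y))$. Outside the event, the error is at most $LK$. ∎

Part (a) covers max-min fairness. It also covers $\alpha$-fairness for every $\alpha\ge0$, since that criterion is an increasing transform of the power mean of order $1-\alpha$. Part (b) is weighted proportional fairness. Part (c) improves the bound of Agarwal and Aggarwal by a factor $\sqrt{DS}$, and holds for each MDP without a prior.

## 7 Lower Bound

One known reward already forces the rates above.

**Theorem 4.** Let $S\ge4$ be even, $A\ge2$ and $D\ge4S$, and put $\zeta=\min\{1,\sqrt{DSA/T}\}$. Take $K=1$ and $f(x)=x$. Among MDPs with $S$ states, $A$ actions and diameter at most $D$:

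(a) every algorithm has $f^*-\mathbb E\bar r_T\ge\zeta/128$ on some MDP;

(b) every algorithm that outputs a stationary policy $\hat\pi$ after at most $T$ steps has, on some MDP, $f^*-\lambda^{\hat\pi}>\zeta/512$ with probability at least $1/16$.

*Proof.* Put $\epsilon=\zeta/32$ and $p=8/D\le1/2$. A state is a pair $(u,j)$ with $u\in\{0,1\}$ and $j\in\{1,\dots,S/2\}$. The reward is $u$. The index $j$ is drawn uniformly and independently at every step, and initially $u=0$.

Each index has a hidden action $a_j^*$. With probability $1-p$, the bit $u$ is kept. Otherwise it is redrawn, with mean $\frac12+\epsilon$ if the action played was $a_j^*$, and with mean $\frac12$ if not. Thus $f^*=\frac12+\epsilon$.

*Diameter.* Under any policy, the bit flips with probability between $p/4$ and $3p/4$ at each step. It reaches a target value in expected time at most $4/p$. Successive times at that value are on average at most $1+(3p/4)(4/p)=4$ apart. At each of them, the index equals a target index with probability $2/S$. Hitting times are therefore at most $4/p+2S\le D$.

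*Information.* Draw the hidden actions independently and uniformly. Fix $j$ and condition on the other hidden actions. Let $\mathbb P_a$ be the law of the $T$-step history when $a_j^*=a$, and let $\mathbb P_0$ be the law when index $j$ has no hidden action.

The bound $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$ shows that each play of $a$ at index $j$ contributes at most $8p\epsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. Index $j$ is visited $2T/S$ times in expectation, so

$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le16p\epsilon^2T/S.$$

Let $g$ be any distribution on actions computed from the history. Pinsker's and Jensen's inequalities give

$$\mathbb E\,g(a_j^*)\le\frac1A+\sqrt{\frac{8p\epsilon^2T}{SA}}\le\frac34.\tag{11}$$

*Part (a).* The index at time $t$ is independent of the hidden actions, the earlier history and the current bit. By (11), the hidden action is played with probability at most $3/4$. Hence

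$$\mathbb Eu_{t+1}\le(1-p)\,\mathbb Eu_t+p\big(\tfrac12+\tfrac34\epsilon\big).$$

Since $u_1=0$, it follows that $\mathbb E\bar r_T\le f^*-\epsilon/4$.

*Part (b).* Every policy has $d^\pi(1,j)\ge1/S$. Therefore

$$\epsilon\ \ge\ f^*-\lambda^{\hat\pi}\ \ge\ \frac\epsilon S\sum_j\big(1-\hat\pi(a_j^*\mid1,j)\big).$$

By (11), this loss has mean at least $\epsilon/8$. It thus exceeds $\epsilon/16$ with probability at least $1/16$.

Each conclusion holds on average over the hidden actions, and hence for some choice of them. ∎

Giving all $K$ users this reward and taking $f(x)=L\sum_kx^k$ shows that the factor $LK$ in Corollary 2(c) is also necessary.

## 8 Conclusion

In ergodic MDPs of diameter $D\ge4S$, learning all rewards under all policies to relative error $\epsilon$ has minimax cost $\tilde\Theta(DSA/\epsilon^2)$. This is also the cost of optimizing one reward to additive error $\epsilon$. Quasi-concave objectives, including the usual fairness criteria, can be optimized online with minimax relative regret $\tilde\Theta(\sqrt{DSA/T})$.

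The results concern tabular models whose rewards are functions of the state and action, and we have not optimized the logarithmic factors. A natural next question is whether Lemma 2 has a counterpart when only part of the state space is reached quickly by every policy, as in queues with large buffers.

## References

- M. Agarwal and V. Aggarwal. Reinforcement learning for joint optimization of multiple rewards. arXiv:1909.02940, 2019.
- M. Agarwal, Q. Bai and V. Aggarwal. Concave utility reinforcement learning with zero-constraint violations. *TMLR*, 2022.
- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
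- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.
- G. Cho and C. Meyer. Markov chain sensitivity measured by mean first passage times. *Linear Algebra and its Applications*, 2000.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- P. Ju, A. Ghosh and N. Shroff. Achieving fairness in multi-agent Markov decision processes using reinforcement learning. Preprint, 2023.
- D. Mandal and J. Gan. Socially fair reinforcement learning. Preprint, 2022.
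- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- P. Ménard, O. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.
- M. Yin and Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. *NeurIPS*, 2021.
- M. Zhang, R. Deo-Campo Vuong and H. Luo. No-regret learning for fair multi-agent social welfare optimization. *NeurIPS*, 2024.
- Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.

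## Appendix A. Proofs of Auxiliary Lemmas

### A.1 Proof of Lemma 1

(a) For $s\ne i$, condition on the first step. For $s=i$, Kac's formula for the mean return time gives $1+P_\pi m(i)=1/d^\pi(i)$. It follows that $1/d^\pi(i)\le1+D\le2D$.

(b) Hitting times satisfy $m(j)\le m_s^\pi(j)+m(s)$, so $(G_z(j))_+\le m_s^\pi(j)$. Draw $j$ from $P_\pi(s,\cdot)$. By (a), the mean of $(G_z)_+$ is at most $1/d^\pi(s)-1$, and the mean of $G_z$ is at least $-1$. Since $|G_z|=2(G_z)_+-G_z$, we have

$$\sum_a\pi(a|s)P_{s,a}|G_{s,a}|\le2/d^\pi(s).$$

This gives the first bound. For the second, stationarity, part (a) and $m(i)=0$ give

$$\sum_z\mu^\pi(z)P_zG_z^2=2\sum_sd^\pi(s)m(s)\big(m(s)-P_\pi m(s)\big)=2\sum_sd^\pi(s)m(s)\le2D.$$

(c) Choose a deterministic policy maximizing $\sum_sm_i^\pi(s)$, and call its hitting-time function $v_i$. Suppose $1+P_{s,a}v_i>v_i(s)$ for some $s\ne i$ and some $a$. Switch to $a$ at $s$, and iterate the new policy's hitting-time recursion starting from $v_i$. The iterates increase to the new hitting-time function, which is strictly larger at $s$. This contradicts the choice of policy and proves the equation.

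Under any policy, $v_i(s_t)+t$ stopped at $i$ is therefore a non-negative supermartingale. Optional stopping bounds the expected hitting time by $v_i(s)$. ∎

### A.2 Proof of Lemma 5

(a) Put $\alpha=\theta/D$ and $\psi=1+\alpha m_i^\pi$, so that $1\le\psi\le1+\theta$. Lemma 1(a) gives $P_\pi\psi(s)=\psi(s)-\alpha+\alpha\mathbf 1\{s=i\}/d^\pi(i)$. Hence

$$\frac{P_\pi\psi(s)}{\psi(s)}\le\exp\Big(-\alpha(1-\theta)+\frac{\alpha\mathbf 1\{s=i\}}{d^\pi(i)}\Big).$$

Let $M_\ell$ count the visits to $i$ in the first $\ell$ steps. The process

$$\psi(s_{\ell+1})\exp\big(\alpha(1-\theta)\ell-\alpha M_\ell/d^\pi(i)\big),$$

stopped when the policy changes, is a non-negative supermartingale with initial value at most $2$. By Ville's inequality, it stays below $e^\iota$ with probability at least $1-2e^{-\iota}$. Taking logarithms proves the claim.

(b) For a random variable $X\in[0,1]$,

$$\mathbb Ee^{-\theta X}\le\exp\big(-(1-e^{-\theta})\mathbb EX\big)\le\exp\big(-\theta(1-\theta)\mathbb EX\big).$$

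Apply this to $g(z_t)$, conditionally on the history through $s_t$. The exponential of $\theta(1-\theta)\sum_{t\le\ell}\sum_a\pi_t(a|s_t)g(s_t,a)-\theta\sum_{t\le\ell}g(z_t)$ is then a supermartingale with initial value one. Ville's inequality gives the claim. ∎

## Appendix B. Proofs of the Remaining Lemmas

### B.1 Proof of Lemma 3

*Covers.* We use the following consequence of the theorem of Alon et al. (1997), in the form of Anthony and Bartlett (1999, Theorem 12.8). For $0<V\le D$, a class of functions from an $S$-point set to $[0,D]$ has a $V$-cover in the supremum norm whose log-cardinality is at most

$$C\big(1+\operatorname{fat}_{V/4}\big)\log^2(2SD/V).$$

Let $V$ range over the powers of two with $1\le V<D$. Since $D\le T$, there are at most $C\iota$ such scales. By Lemma 2, $\mathcal H$ has a $V$-cover of log-cardinality at most $C\iota^2D/V$. At the first power of two that is at least $D$, use the cover $\{0\}$. For each $m\in\mathcal H$, fix an approximant $m_V$ in each cover. None of these choices depends on the data.

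*Decomposition.* Fix $m=m_i^\pi$. For $z=(s,a)$, define

$$G_z^V(j)=\operatorname{sign}\big(m_V(j)-m_V(s)\big)\,\big(|m_V(j)-m_V(s)|-2V\big)_+.$$

The difference $m_V(j)-m_V(s)$ is within $2V$ of $G_z(j)$. Therefore $|G_z^V|\le|G_z|$ and $|G_z^V-G_z|\le4V$. At the top scale, $G_z^V=0$. With $\phi_z^V=G_z^V-G_z^{2V}$, we obtain

$$G_z=(G_z-G_z^1)+\sum_{V<D}\phi_z^V,\qquad|\phi_z^V|\le\min\{12V,\,2|G_z|\}.$$

At a fixed scale, put $\sigma_z^2=P_z(\phi_z^V)^2$. Lemma 1(b) gives

$$\mu^\pi(z)\sigma_z^2\le48V\quad\text{for each }z,\qquad\sum_z\mu^\pi(z)\sigma_z^2\le8D.\tag{12}$$

The whole family $(\phi_z^V)_z$ is determined by the pair $(m_V,m_{2V})$. At most $\exp(C\iota^2D/V)$ families arise at scale $V$.

*Concentration at one scale.* Fix one such family. Let $Y_z$ be the least $y\ge0$ such that, for all $n(z)\in\{0,\dots,T\}$,

$$|\xi_z\phi_z^V|\le\sqrt{\frac{2\sigma_z^2(y+\iota)}{n^+(z)}}+\frac{24V(y+\iota)}{n^+(z)}.$$

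The inequality is automatic when $n(z)=0$. Bernstein's inequality and a union bound over the positive counts give

$$\Pr(Y_z>y)\le2Te^{-y-\iota}\le\frac{e^{-y}}{SA}.$$

Hence $\mathbb Ee^{Y_z/2}\le1+1/(SA)$. Each $Y_z$ depends only on the draws for $z$. The $Y_z$ are thus independent, and $\mathbb E\exp(\sum_zY_z/2)\le e$.

Apply Markov's inequality and take a union bound over families and scales. With probability at least $1-\delta/4$, every family at every scale satisfies

$$\sum_zY_z\le C\iota^2D/V.\tag{13}$$

Let $0\le\nu\le\mu^\pi$. The Cauchy–Schwarz inequality, (12) and (13) give

$$\begin{aligned}\sum_z\nu(z)|\xi_z\phi_z^V|&\le\sqrt{2W(\nu)\Big(48V\sum_zY_z+8D\iota\Big)}+24V\Big(\iota+\sum_zY_z\Big)W(\nu)\\&\le C\iota\sqrt{DW(\nu)}+C\iota^2DW(\nu).\end{aligned}$$

*The remainder.* For $n(z)\ge1$, Weissman et al. (2003) show that $\Pr(\|\xi_z\|_1\ge x)\le2^Se^{-n(z)x^2/2}$. With probability at least $1-\delta/4$, we therefore have $\|\xi_z\|_1\le C\sqrt{S\iota/n^+(z)}$ for all pairs and all counts. Since $|G_z-G_z^1|\le4$, $\|\nu\|_1\le1$ and $S\le2D$,

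$$\sum_z\nu(z)|\xi_z(G_z-G_z^1)|\le C\sqrt{\iota DW(\nu)}.$$

Finally, $\xi_zm=\xi_zG_z$, because $\xi_z$ vanishes on constants. Summing over the scales bounds the left side of (2) by $C\iota^2\sqrt{DW(\nu)}+C\iota^3DW(\nu)$. This is at most $b(\nu)+b(\nu)^2$ when $C_1$ is large enough. ∎

### B.2 Proof of Lemma 4

The empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4) implies the following. For $k\ge2$ i.i.d. variables in $[0,D]$ with empirical variance $\hat\sigma^2$, and for $u\ge1$, the sample mean is within $C\sqrt{\hat\sigma^2u/k}+CDu/k$ of the true mean with probability at least $1-4e^{-u}$.

Apply this to the $S$ fixed functions $v_i$ of Lemma 1(c). With probability at least $1-\delta/4$, for all $i$, $z$ and $n$,

$$|\xi_zv_i|\le C\sqrt{\frac{\iota\operatorname{Var}_{\hat P_z}(v_i)}{n^+(z)}}+\frac{C\iota D}{n^+(z)}.\tag{14}$$

The cases $n(z)\le1$ are trivial.

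Fix a policy $\pi$ and states $s_0\ne i$, and write $v=v_i$. Let $x(z)$ be the expected number of plays of $z$ before reaching $i$ from $s_0$, under $\pi$ and $\hat P$. Adding the return trip from $i$ to $s_0$ gives a flow of $\hat P$ with mass at most $2\hat D$. Thus $W(x)\le2\hat DW^*$. Also, for any function $g$, telescoping gives

$$\sum_{z=(s,a)}x(z)\big(g(s)-\hat P_zg\big)=g(s_0)-g(i).\tag{15}$$

Put $u_z=v(s)-P_zv$, which is at least one on the support of $x$. Let $E=\sum_zx(z)|\xi_zv|$. Taking $g=v$ in (15) gives

$$\Big|\sum_zx(z)u_z-v(s_0)\Big|\le E.\tag{16}$$

Taking $g=v^2$ gives

$$\sum_zx(z)\operatorname{Var}_{\hat P_z}(v)\le\sum_zx(z)\big(v(s)^2-(\hat P_zv)^2\big)\le2D\sum_zx(z)\big(u_z+|\xi_zv|\big)\le2D(D+2E).$$

Write $Q=\iota W^*D\hat D$. By (14), followed by the Cauchy–Schwarz and AM–GM inequalities,

$$E\le C\sqrt{Q(D+E)}+CQ\le\frac{D+E}9+CQ.$$

Hence $E\le D/8+CQ$. The hypothesis gives $Q\le c_0\max\{D,\hat D\}$. For small enough $c_0$, it follows that $E\le\frac14\max\{D,\hat D\}$.

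First choose $(\pi,s_0,i)$ attaining $\hat D$. Then (16) gives $\hat D=\|x\|_1\le D+E$. Next choose $s_0$ and $i$ with $v_i(s_0)=D$, and take the policy of Lemma 1(c). Now $u_z=1$ on the support of $x$, so (16) gives $D\le\hat D+E$. Therefore $|D-\hat D|\le\frac14\max\{D,\hat D\}$, which proves the claim. ∎

### B.3 Proof of Lemma 6

Suppose a completed epoch adds $k(z)$ plays to the counts $n(z)$. It increases $\sum_z\log(1+n(z))$ by

$$\sum_z\log\Big(1+\frac{k(z)}{1+n(z)}\Big)\ge\log\Big(1+\sum_z\frac{k(z)}{2n^+(z)}\Big)\ge\log\tfrac32.$$

The sum never exceeds $SA\log(1+T)$. The number of epochs is therefore at most $1+SA\log(1+T)/\log\frac32\le4SA\iota$.

Within an epoch, the sum of $1/n^+(z_t)$ is at most $2$. If the epoch has length $\ell$, the two parts of Lemma 5 with $\theta=1/2$ give

$$2\ge\tfrac12W(\mu^\pi)\big(\tfrac12\ell-2D\iota\big)-2\iota.$$

Rearranging gives $\ell\le4D\iota+16\iota/W(\mu^\pi)$. ∎
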